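# How Much Can Be Spent Proportionally? Strong Representation in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest axiom of Aziz, Lee and Talmon owes a cohesive group its share of the money even when the group cannot afford its common projects. Measured against the budget limit, it can be unsatisfiable. Measured against the amount spent, it is met by spending nothing. We ask how much can be spent. Suppose that costs are integers between $1$ and $K$, where $K\ge3$, and that the approved projects do not all fit into the limit $L$. We compute in polynomial time one ordering of the projects such that, for every such $L$ and every $\varepsilon\in(0,1)$, some feasible prefix costs at least $\varepsilon^{\kappa}L-K$ and meets the axiom for a $1-\varepsilon$ fraction of its own cost. The exponent is optimal. It equals $1/(1-s)$, where $s\in(0,1)$ is the zero of the Hurwitz zeta function $\zeta(s,1/K)$. We also give bounds for $K=2$ and for real costs, and we prove the conjecture that computing an exhaustive BPJR-W budget is NP-hard.

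## 1 Introduction

> "One work-around solution would be to change the size of the House to a number where the rounding works out, but for many reasons the size of the House is fixed in apportionment theory." — McCune [16]

> "[…] unspent budget can be used in other productive ways (such as in next year's PB election)." — Peters, Pierczyński and Skowron [19]

In participatory budgeting (PB), residents vote on which projects to fund within a limit $L$. Unlike a parliament, a budget need not have a prescribed size. A city may spend less if that makes the outcome fairer.

Aziz, Lee and Talmon [3] built this freedom into their proportionality axioms. Each axiom has an *L-variant*, in which a group is entitled to a share of the limit, and a *W-variant*, in which it is entitled to a share of the amount spent. Their strongest axiom, Strong-BPJR, owes $\ell$ units of money to any group whose share is at least $\ell$ and whose common projects cost at least $\ell$ in total. It therefore protects a small neighborhood whose only proposal is expensive.

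They showed that its L-variant can be unsatisfiable, that its W-variant can conflict with exhaustiveness, and that the empty budget satisfies the W-variant. Between an empty budget and an exhaustive one lies a question that seems not to have been asked: *how much of the limit can be spent while strong claims are honored?*

The choice of the total matters. Suppose that $r$ voters each approve a different project of cost $K$. A budget of cost $(r-1)K$ leaves one voter with nothing, although her share of it is nearly $K$. If the total is prescribed, entitlements may thus have to be divided by nearly $K$. We show that if the total can be chosen, they need only be multiplied by $1-\varepsilon$. The fraction of the limit that can be spent then depends only on $\varepsilon$ and $K$.

**Contributions.** We introduce a sequential rule, FUseq, which funds a project as soon as some group has a claim to its *first unit*. Our main result is that, for integer costs up to $K\ge3$, its prefixes achieve the optimal trade-off between spending and proportionality, up to a factor depending only on $K$ (Propositions 3 and 4). The guarantee holds for arbitrary approval ballots, and party lists already match it. For $K=2$ and for real costs, our bounds leave a gap.

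We complement this with three results.

- For the weaker axiom Strong-BJR-W and real costs in $[1,K]$, the asymptotically optimal fraction is exactly $e^{1-K}$ (Proposition 1).
- For integer costs, the relative overrun needed for Strong-BPJR-L has a bounded integral over all scales of $L$, and we find the best bound (Proposition 6).
- Computing an exhaustive BPJR-W budget is NP-hard (Proposition 7). This was conjectured in [3] and is the open entry of the summary table there.

Table 1 collects the spending bounds.

### 1.1 Related Work

The axioms of [3] generalize justified representation [1] and proportional justified representation (PJR) [21]. Later work, surveyed by Rey et al. [20], avoids the impossibility by weakening the claims. Either a group may claim only bundles it can afford [15, 19], or its claim is met up to one project [2, 5, 7, 19]. The recent guarantees for PropRank [22] also have an additive loss of this kind. Neither form promises anything to a group whose share is below the cost of each of its common projects. Papasotiropoulos et al. [18] let voters overspend, but measure entitlements against a fixed limit. We keep the strong claims, with no additive loss for any group, and vary the total. Scaling entitlements by a constant is a standard relaxation; see Baychkov et al. [4].

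FUseq repeatedly repairs the first violation of a cost version of PJR+, an axiom due to Aziz and Lee [2] and studied by Brill and Peters [7]. We borrow from [7] the use of submodular minimization. For unit costs the rule is close in spirit to that of Cevallos and Stewart [8]. Two of our proofs use Phragmén's voter loads [6].

In apportionment, the discrepancy between a total and the sum of its rounded quotas has been studied for random vote shares [9, 12] and for fixed shares with a growing house [13]. We consider worst-case, overlapping ballots, which may depend on the limit. The real zeros of the Hurwitz zeta function that appear in our answer were analyzed by Endo and Suzuki [11].

## 2 Preliminaries

There are $n$ voters $V$ and a set $C$ of projects. Voter $i$ approves $A_i\subseteq C$, and $V_c$ is the set of voters approving $c$. Costs $w(c)$ are normalized as in [3], so that the smallest is $1$, and $K$ is an upper bound on them. When we speak of *integer costs*, $K$ is an integer too. A *budget* is a set $W\subseteq C$. It is *feasible* if $w(W)\le L$, and *exhaustive* if no further project fits.

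For $S\subseteq V$, write
$$\mu(S)=|S|/n,\qquad u_W(S)=w\Big(W\cap\bigcup_{i\in S}A_i\Big).$$

**Definition 1.** A budget $W$ *serves* an amount $t\ge0$ if $u_W(S)\ge\ell$ for every positive integer $\ell$ and every group $S$ with $\mu(S)t\ge\ell$ and $w(\bigcap_{i\in S}A_i)\ge\ell$.

**Definition 2 ([3]).** A budget $W$ satisfies *Strong-BPJR-L* if it serves $L$, and *Strong-BPJR-W* if it serves $w(W)$. It satisfies *Strong-BJR-W* if the latter requirement holds for $\ell=1$.

**Definition 3.** For $\varepsilon\in(0,1)$, a budget $W$ satisfies *$(1-\varepsilon)$-Strong-BPJR-W* if it serves $(1-\varepsilon)w(W)$.

We take $\ell$ to be an integer, so that Strong-BPJR-L is PJR when all costs are $1$. Proposition 5 covers real $\ell$ as well.

The set of all approved projects serves every amount. The question is therefore of interest only when $L$ is *binding*, that is, positive and smaller than the cost of this set.

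**The Hurwitz zeta function.** For $a>0$, let $\zeta(\sigma,a)$ be the analytic continuation of $\sum_{k\ge0}(k+a)^{-\sigma}$. We use the following standard facts for real $\sigma>0$, $\sigma\ne1$:
$$\zeta(\sigma,a)-\zeta(\sigma,a+1)=a^{-\sigma},\qquad \partial_a\zeta(\sigma,a)=-\sigma\zeta(\sigma+1,a),$$
$$\zeta(\sigma,a)=\frac{a^{1-\sigma}}{\sigma-1}+\frac{a^{-\sigma}}2+O(a^{-\sigma-1})\quad(a\to\infty),$$
$$\Gamma(\sigma)\zeta(\sigma,a)=\int_0^\infty\frac{v^{\sigma-1}e^{-av}}{1-e^{-v}}\,dv\quad(\sigma>1).$$
For $0<a<1/2$, the function $\zeta(\cdot,a)$ has exactly one zero in $(0,1)$, and this zero is $1-a+a^2\ln a+O(a^2)$ as $a\to0$ [11, Theorem 1.2]. For $K\ge3$, let $s_K$ be the zero for $a=1/K$, and put
$$\kappa_K=\frac1{1-s_K}=K-\ln K+O(1).$$
Numerically, $\kappa_3\approx1.76$ and $\kappa_4\approx2.57$.

## 3 Spending under the Proportionality Axioms

We begin with Strong-BJR-W, where the method is easiest to see. We then present our rule, its guarantee, and the instances that match it.

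| Axiom | Costs | Always achievable | Worst-case upper bound |
|---|---|---|---|
| Strong-BJR-W | real | $e^{1-K}$ (Prop. 1) | $e^{1-K}$ (Prop. 1) |
| Strong-BPJR-W | integer, $K\ge2$ | $0$ | $0$ (Prop. 4) |
| $(1-\varepsilon)$-Strong-BPJR-W | integer, $K\ge3$ | $\varepsilon^{\kappa_K}$ (Prop. 3) | $O_K(\varepsilon^{\kappa_K})$ (Prop. 4) |
| $(1-\varepsilon)$-Strong-BPJR-W | integer, $K=2$ | $\varepsilon^{1/2}$ (Prop. 3) | $O(\varepsilon^{1/3})$ (Prop. 4) |
| $(1-\varepsilon)$-Strong-BPJR-W | real, $K\ge3$ | $\varepsilon^{K+1}$ (Prop. 5) | $O_K(\varepsilon^{\kappa_{\lfloor K\rfloor}})$ (Prop. 4) |

*Table 1: The fraction of a binding limit $L$ that can be spent, as $L\to\infty$.*

In a *party-list instance*, the voters are divided into parties, and each party approves its own set of projects, disjoint from the others. To respect the normalization, our party-list instances also contain one project of cost $1$ that nobody approves.

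### 3.1 Strong-BJR-W

**Proposition 1.** *For real costs in $[1,K]$ and a binding limit $L$, some feasible Strong-BJR-W budget costs at least $e^{1-K}L-K$. For every $K>1$, the constant $e^{1-K}$ is best possible.*

*Proof.* Order the approved projects by the greedy covering rule [1]: always take a project with the most supporters who are still unrepresented. Let the $j$th project have cost $w_j$ and newly represent a fraction $\mu_j$ of the voters. Put $y_j=w_1+\dots+w_j$. The $\mu_j$ are nonincreasing and sum to at most $1$. The first $h$ projects satisfy Strong-BJR-W whenever $\mu_{h+1}y_h<1$.

Let $J$ be the first index with $y_J>L$. Let $h\in\{0,\dots,J-1\}$ be largest with $\mu_{h+1}y_h<1$, and put $z=y_{h+1}\le y_h+K$. If $h+1=J$, then $z>L$ and we are done. Otherwise $\mu_j\ge1/y_{j-1}$ for $h+2\le j\le J$, and $\mu_j\ge\mu_{h+2}\ge1/z$ for $j\le h+1$. Hence
$$K\ge\sum_{j\le J}w_j\mu_j\ge1+\ln(y_J/z),$$
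which gives $z\ge e^{1-K}L$.

For tightness, fix $\delta\in(0,K-1)$ and an integer $H\ge1/\delta$, and put $R=\lfloor e^{K-1-\delta}H\rfloor$. Create parties $r=0,\dots,R$ with sizes proportional to $1/\max(H,r)$. These numbers sum to at most $1+1/H+\ln(R/H)\le K$. Party $r$ therefore contains at least a fraction $1/(K\max(H,r))$ of the voters. Each party approves one project of cost $K$, and $L=KR$.

Suppose that a feasible budget $W$ funds $h\ge H$ of these projects. Then one of the parties $0,\dots,h$ is unrepresented, although its fraction is at least $1/(Kh)\ge1/w(W)$. So every feasible Strong-BJR-W budget costs at most $KH=(H/R)L$. Let $H\to\infty$ and then $\delta\to0$. ∎

### 3.2 The First-Unit Rule

With integer costs, a group that has received $u$ can complain only once its share reaches $u+1$. FUseq always attends to the group for which this happens first. Unlike the rule GPseq of [3], it ignores the cost of the project it is about to add. We abbreviate $u_{W_j}$ to $u_j$.

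> **Algorithm 1: The first-unit sequential rule (FUseq).**
>
> Set $W_0=\emptyset$. For $j=1,2,\dots$, while some approved project lies outside $W_{j-1}$:
>
> 1. Choose $c_j\notin W_{j-1}$ and a nonempty $S_j\subseteq V_{c_j}$ minimizing $t_j=\big(u_{j-1}(S_j)+1\big)/\mu(S_j)$, breaking ties arbitrarily.
> 2. Set $W_j=W_{j-1}\cup\{c_j\}$.

We call the sets $W_j$ *prefixes*, and write $w_j=w(c_j)$ and $y_j=w(W_j)$. The rule uses none of $L$, $K$ and $\varepsilon$.

**Proposition 2.** *For integer costs, FUseq runs in polynomial time, the $t_j$ are nondecreasing, and $W_{j-1}$ serves every $t<t_j$.*

*Proof.* From one iteration to the next, pairs $(c,S)$ can only disappear and their ratios can only grow. So the $t_j$ are nondecreasing.

Suppose that $(S,\ell)$ witnesses that $W_{j-1}$ does not serve $t$. Since $u_{j-1}(S)<\ell\le w(\bigcap_{i\in S}A_i)$, some common project of $S$ is unfunded. Moreover $u_{j-1}(S)+1\le\ell\le\mu(S)t$. Hence $t_j\le t$.

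For each $c$, we minimize the ratio by Dinkelbach's method [10]. Start with $S=V_c$ and put $\lambda=(u_{j-1}(S)+1)/|S|$. Minimize the submodular function $u_{j-1}(S')+1-\lambda|S'|$ over $S'\subseteq V_c$, which takes polynomial time. If the minimum is $0$, then $S$ is optimal. Otherwise replace $S$ by the minimizer and repeat. Successive replacements have strictly decreasing sizes, so there are at most $n+1$ rounds. ∎

**Remark 1.** On party lists whose approved projects all cost $K$, FUseq is the divisor method with divisors $1,K+1,2K+1,\dots$. For $K=1,2,3$ these are the D'Hondt, Sainte-Laguë and Danish methods.

### 3.3 The Optimal Trade-off for Strong-BPJR-W

Proposition 1 rested on the inequality $\sum_j\mu_j\le1$. Its replacement for $K\ge3$ is
$$\sum_{j\le J}w_jt_j^{-s}\le\int_0^{y_J}y^{-s}\,dy\qquad\text{for all }J,\tag{1}$$
with $s=s_K$. It says that, in a suitable average, the $y$th unit of money is not claimed before the amount to be served reaches $y$.

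We prove (1) through two lemmas. Throughout, $0<s<1$, $\theta=1-s$ and $p=1/\theta$. The first lemma deals with overlapping ballots. For FUseq we will take $\rho(u)=u+1$.

**Lemma 1.** *Let $\rho>0$ and $F$ be nondecreasing functions on $[0,\infty)$. Suppose that $F(0)=0$, that $F(u)\sim u^\theta/\theta$ as $u\to\infty$, that $F^p$ is convex, and that*
$$F(u+x)-F(u)\ge x\,\rho(u)^{-s}\qquad(u\ge0,\ 0<x\le K).\tag{2}$$
*Then (1) holds for every sequence of distinct projects $c_j$ and nonempty groups $S_j\subseteq V_{c_j}$, with $t_j=\rho(u_{j-1}(S_j))/\mu(S_j)$.*

*Proof.* Give each voter a score $q_i$, initially $0$. In step $j$, add $w_jt_j^{-s}/\mu(S_j)$ to the score of each member of $S_j$. Write $\|q\|_S=(\frac1n\sum_{i\in S}q_i^p)^{1/p}$. We show by induction that, after step $j$,
$$\|q\|_S\le F(u_j(S))\qquad\text{for all }S\subseteq V.\tag{3}$$

Let $q$ and $q'$ be the scores before and after step $j$, and let $U=u_{j-1}(S_j)$. The size of $S_j$ cancels in the norm of the increment:
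$$\|q'-q\|_V=w_jt_j^{-s}\mu(S_j)^{\theta-1}=w_j\rho(U)^{-s}.$$
If $S$ is disjoint from $S_j$, then (3) is preserved. Otherwise put $u=u_{j-1}(S)$, so that $u_j(S)=u+w_j$.

If $u\le U$, Minkowski's inequality and (2) give
$$\|q'\|_S\le F(u)+w_j\rho(u)^{-s}\le F(u+w_j).$$

If $u>U$, we use that scores change only inside $S_j$, and only upward:
$$\begin{aligned}
\|q'\|_S^p-\|q\|_S^p&\le\|q'\|_{S_j}^p-\|q\|_{S_j}^p\\
&\le\big(\|q\|_{S_j}+w_j\rho(U)^{-s}\big)^p-\|q\|_{S_j}^p\\
&\le F(U+w_j)^p-F(U)^p\\
&\le F(u+w_j)^p-F(u)^p.
\end{aligned}$$
The third line uses (2), the bound $\|q\|_{S_j}\le F(U)$, and the fact that $(r+b)^p-r^p$ increases with $r$. The last line is the convexity of $F^p$. This proves (3).

The left side of (1) is the mean score after step $J$. It is at most $\|q\|_V\le F(y_J)$. Finally, $F(y)^p/y$ is nondecreasing by convexity and tends to $\theta^{-p}$. Thus $F(y_J)\le y_J^\theta/\theta$. ∎

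The second lemma supplies the function $F$.

**Lemma 2.** *For $x>0$, let $G(x)=-K^\theta\zeta(s,x/K)$. Then:*

*(i) $G$ is increasing and concave, and $G(x+K)-G(x)=Kx^{-s}$;*

*(ii) $G(x)=x^\theta/\theta-\frac K2x^{-s}+O(x^{-s-1})$ as $x\to\infty$;*

*(iii) $G^p$ is convex on the half-line where $G\ge0$.*

*Proof.* Parts (i) and (ii) follow from the facts in Section 2. For (iii), fix $a=x/K$ and put $Z(\sigma)=(\sigma-1)\zeta(\sigma,a)$. Where $G>0$, differentiating twice shows that $(G^p)''$ has the sign of $Z(s+1)^2-Z(s)Z(s+2)$. We show that this is nonnegative by the classical sign-change argument for moments of log-concave functions [14].

Let $f(v)=ve^{-av}/(1-e^{-v})$ and $g=-f'$. Integration by parts gives
$$\Gamma(\sigma)Z(\sigma)=\int_0^\infty v^{\sigma-1}g(v)\,dv$$
for $\sigma>1$. By analytic continuation this holds for all $\sigma>0$.

We have $(\ln f)'=b-a$ and $g=(a-b)f$, where $b(v)=1/v-1/(e^v-1)$. With $z=v/2$,
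$$4b'(v)=\frac1{\sinh^2z}-\frac1{z^2}<0,\qquad4b''(v)=\frac1{z^3}-\frac{\cosh z}{\sinh^3z}>0.$$
The second inequality is Lazarević's inequality $(\sinh z/z)^3>\cosh z$; see [17]. So $\ln f$ is concave, and $a-b$ is increasing and concave. Hence $\{g>0\}$ is an interval on which $\ln g$ is concave.

Since $Z(s+1)$ and $Z(s+2)$ are positive, there are $\alpha,\beta>0$ with $Z(\sigma)=\alpha\beta^{-\sigma}$ for $\sigma\in\{s+1,s+2\}$. The function $r(v)=g(v)-\alpha e^{-\beta v}$ then satisfies
$$\int_0^\infty v^sr(v)\,dv=\int_0^\infty v^{s+1}r(v)\,dv=0.$$
If $r\equiv0$, the desired inequality is an equality. Otherwise $\{r>0\}$ is a nonempty interval $(v_1,v_2)$, by log-concavity. We must have $0<v_1<v_2<\infty$. If not, some $(v-v_0)r(v)$ would have constant sign and integrate to zero against $v^s$.

Now $(v-v_1)(v-v_2)r(v)\le0$ everywhere. Integrating against $v^{s-1}$ gives $\int_0^\infty v^{s-1}r(v)\,dv\le0$. That is,
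$$Z(s)\le\alpha\beta^{-s}=Z(s+1)^2/Z(s+2).\qquad∎$$

We can now prove the guarantee.

**Proposition 3.** *Let the costs be integers in $[1,K]$. Put $\kappa=\kappa_K$ if $K\ge3$, and $\kappa=1/2$ if $K=2$. For every binding limit $L$ and every $\varepsilon\in(0,1)$, some feasible prefix of FUseq satisfies $(1-\varepsilon)$-Strong-BPJR-W and costs at least $\varepsilon^\kappa L-K$.*

*Proof.* Let $J$ be the first index with $y_J>L$. Let $h\in\{0,\dots,J-1\}$ be largest with $(1-\varepsilon)y_h<t_{h+1}$; the index $0$ qualifies. By Proposition 2, the feasible prefix $W_h$ satisfies the axiom. Put $z=y_{h+1}\le y_h+K$. It suffices to show that $z\ge\varepsilon^\kappa y_J$, and we may assume $h+1<J$.

By the choice of $h$, we have $t_j\le(1-\varepsilon)y_{j-1}$ for $h+2\le j\le J$. For smaller $j$, we have $t_j\le t_{h+2}\le(1-\varepsilon)z$. Thus
$$t_j\le(1-\varepsilon)\max(y,z)\qquad\text{for all }j\le J\text{ and }y\in[y_{j-1},y_j].\tag{4}$$

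*The case $K\ge3$.* Take $s=s_K$, $\rho(u)=u+1$ and $F(u)=G(u+1)$. The condition $F(0)=0$ is precisely the equation $\zeta(s,1/K)=0$. Concavity and Lemma 2(i) give (2). The rest of Lemma 2 gives the other hypotheses of Lemma 1, so (1) holds. Together with (4), it yields
$$\frac{y_J^\theta}\theta\ge(1-\varepsilon)^{-s}\int_0^{y_J}\max(y,z)^{-s}\,dy=(1-\varepsilon)^{-s}\,\frac{y_J^\theta-sz^\theta}\theta.$$
Therefore $s(z/y_J)^\theta\ge1-(1-\varepsilon)^s\ge s\varepsilon$, as required.

*The case $K=2$.* In step $j$, add $w_j/\mu(S_j)$ to a load $x_i$ of each $i\in S_j$. Voters carry load only for projects they approve, so $\frac1n\sum_{i\in S}x_i\le u_j(S)$ after step $j$, for every $S$. Step $j$ therefore increases $\frac1{2n}\sum_ix_i^2$ by at most
$$w_j\,\frac{u_{j-1}(S_j)+w_j/2}{\mu(S_j)}\le w_jt_j.$$
The mean load after step $J$ is $y_J$. By Cauchy–Schwarz and (4),
$$\frac{y_J^2}2\le\sum_{j\le J}w_jt_j\le(1-\varepsilon)\frac{y_J^2+z^2}2.$$
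Hence $z^2\ge\varepsilon y_J^2$. ∎

For $K\ge3$, no budgeting method has a better exponent, even one that knows $L$ and $\varepsilon$ and has unlimited time.

**Proposition 4.** *Let $K\ge2$ be an integer. Put $\kappa=\kappa_K$ if $K\ge3$, and $\kappa=1/3$ if $K=2$. There is a constant $B_K$ with the following property. For every $\varepsilon\in(0,1)$, there are party-list instances with costs in $\{1,K\}$ and arbitrarily large binding limits $L$ in which every feasible $(1-\varepsilon)$-Strong-BPJR-W budget costs at most $B_K\varepsilon^\kappa L$.*

*In particular, no positive fraction of the limit can be guaranteed under exact Strong-BPJR-W.*

*Proof.* We describe the parties by a continuous, strictly decreasing, integrable function $N>0$ on $(0,\infty)$. Up to scaling, $N(x)$ is the number of parties of size at least $x$. Put
$$M=\int_0^\infty N,\qquad D(T)=K\sum_{k\ge0}N\Big(\frac{kK+1}T\Big),\qquad\Delta(x)=\int_0^x\big(N(v)-N(x)\big)\,dv.$$
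We first find $N$ and constants $T_0,\gamma>0$, depending only on $K$, such that
$$D(T)\ge MT\quad(T\ge T_0),\qquad\Delta(x)\ge\gamma x^{1/\kappa}\quad(0<x\le1/2).\tag{5}$$
The first inequality says that the claims use up all the money. The second measures the population removed by deleting the smallest parties.

*The function for $K\ge3$.* Let $s=s_K$ and
$$N(x)=x^{-s}-(1+x)^{-s}+2e^{-x},$$
so that $M=1/\theta+2$. By Lemma 2(i) and (ii), the contribution of the first two terms to $D(T)$ telescopes to $T^s(G(1+T)-G(1))$. Since $G(1)=0$, this is $T/\theta+1-K/2+o(1)$ as $T\to\infty$. The last term contributes
$$\frac{2Ke^{-1/T}}{1-e^{-K/T}}=2T+K-2+o(1).$$
Thus $D(T)-MT\to K/2-1>0$. Moreover, $N(x)-x^{-s}$ decreases on $(0,1/2]$, because $2e^{-1/2}>1$. So $\Delta(x)\ge(s/\theta)x^\theta$ there.

*The function for $K=2$.* Let $N(x)=\exp(-x^2-x^3)$. Then $D(T)/T$ is the midpoint sum of $N$ with mesh $h=2/T$. By the Euler–Maclaurin formula it equals
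$$M+\frac{h^2}{24}N'(0)-\frac{7h^4}{5760}N'''(0)+O(h^6).$$
This exceeds $M$ for small $h$, since $N'(0)=0$ and $N'''(0)=-6$. Also $-N'(v)\ge v$ on $(0,1/2]$, so $\Delta(x)=-\int_0^xvN'(v)\,dv\ge x^3/3$.

*The instance.* Put $x_0=(3M\varepsilon/\gamma)^\kappa$. By enlarging $B_K$, we may assume that $\varepsilon\le1/4$ and $x_0\le1/2$. For a large integer $Q$, define $a_r$ by $N(a_r)=r/Q$, for $r=1,\dots,\lfloor QN(x_0)\rfloor$. For each $x\ge x_0$, exactly $\lfloor QN(x)\rfloor$ of the $a_r$ are at least $x$. By (5),
$$\sum_ra_r\le Q\int_0^\infty\min\big(N(x),N(x_0)\big)\,dx=Q\big(M-\Delta(x_0)\big)\le(1-3\varepsilon)QM.$$
Increase the $a_r$ to rational numbers whose sum $P$ lies between $(1-3\varepsilon)QM$ and $(1-2\varepsilon)QM$. Put $L=P/x_0$, which tends to infinity with $Q$. Party $r$ contains a fraction $a_r/P$ of the voters and approves $\lceil L\rceil$ projects of cost $K$.

Suppose that a feasible budget $W$ serves $(1-\varepsilon)w(W)$. Put $T=(1-\varepsilon)w(W)/P\le1/x_0$, and assume for a contradiction that $T\ge T_0$. A party with $a_rT\ge kK+1$ must receive at least $k+1$ projects. Hence
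$$w(W)\ge K\sum_{k\ge0}\Big\lfloor QN\Big(\frac{kK+1}T\Big)\Big\rfloor\ge QD(T)-K\sum_{k\ge0}\min\big(1,\,QN((kK+1)x_0)\big).$$
The last sum does not depend on $T$, and it is $o(Q)$ by dominated convergence. For large $Q$, (5) therefore gives
$$w(W)\ge(1-\varepsilon)QMT\ge\frac{(1-\varepsilon)^2}{1-2\varepsilon}\,w(W)>w(W),$$
a contradiction. So $T<T_0$, and $w(W)\le2T_0x_0L=2T_0(3M/\gamma)^\kappa\varepsilon^\kappa L$.

The last assertion follows because a Strong-BPJR-W budget satisfies the relaxed axiom for every $\varepsilon$. ∎

### 3.4 Real Costs

Without integrality we obtain a slightly larger exponent, which we do not claim to be optimal.

**Proposition 5.** *Let the costs be real numbers in $[1,K]$. For every binding limit $L$ and every $\varepsilon\in(0,1)$, some feasible $(1-\varepsilon)$-Strong-BPJR-W budget costs at least $\varepsilon^{K+1}L-K$. This holds even if $\ell$ ranges over all reals $\ell\ge1$ in Definition 1.*

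*Proof.* Run Algorithm 1 with $\rho(u)=\max(1,u)$ in place of $u+1$. A violation $(S,\ell)$ at the amount $t$ has $\rho(u_{j-1}(S))\le\ell\le\mu(S)t$. So, as before, the $t_j$ are nondecreasing and $W_{j-1}$ serves every $t<t_j$.

As a function of $s$, the value $G(1)=-K^{1-s}\zeta(s,1/K)$ tends to $1-K/2$ as $s\to0$, since $\zeta(0,a)=1/2-a$. It tends to $+\infty$ as $s\to1$. Choose $s$ with $G(1)=1$. Put $F(u)=u$ on $[0,1]$ and $F(u)=G(u)$ for $u\ge1$.

By Lemma 2(i), $G(1+K)=1+K$. Concavity then gives $G(x)\ge x$ on $[1,1+K]$ and $G'(1)\ge1$. The first fact gives (2) for $u<1$, while Lemma 2(i) gives it for $u\ge1$. The second fact and Lemma 2(iii) show that $F^p$ is convex. Lemma 1 now yields (1), and the proof of Proposition 3 gives a budget of cost at least $\varepsilon^pL-K$.

It remains to bound $p$. By Lemma 2(ii), the convex function $(\theta F(u))^p$ has the asymptote $u-K/2$, so it lies above that line. Taking $u=1+K$ gives $(\theta(1+K))^p>1$. Hence $p<K+1$. ∎

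### 3.5 Overruns under Strong-BPJR-L

A city could instead honor all claims on $L$ exactly and exceed the limit when necessary. At a single limit the relative overrun can be $K-1$: take $L$ voters who each approve a different project of cost $K$. We show that the relative overrun of FUseq, integrated over *all* scales, is no larger than this.

Let $\varphi(x)=x-\ln(1+x)$ and
$$\Lambda_K=\sum_{k\ge0}\varphi\Big(\frac{K-1}{kK+1}\Big).$$
The first term is $K-1-\ln K$. Since $\varphi(x)\le x^2/2$, the others sum to at most $\frac{\pi^2}{12}(1-1/K)^2\le\ln K$. Thus $\Lambda_K\le K-1$. For example, $\Lambda_1=0$ and $\Lambda_2\approx0.41$.

**Proposition 6.** *Let the costs be integers in $[1,K]$. For every $L$, the prefix $\{c_j:t_j\le L\}$ of FUseq serves $L$. Its cost $\tau(L)$ satisfies*
$$\int_0^\infty\Big(\frac{\tau(L)}L-1\Big)^{+}\frac{dL}L\le\Lambda_K.$$
*No method of choosing a budget that serves each $L$ achieves a smaller constant on all instances.*

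*Proof.* The first assertion follows from Proposition 2. For the second, we assign loads $x_i$, initially $0$. In step $j$, raise every load in $S_j$ that is below a level $\lambda_j$ to that level. Choose $\lambda_j$ so that $\frac1n\sum_ix_i$ increases by $w_j$.

As before, $\frac1n\sum_{i\in S}x_i\le u_j(S)$ for every $S$. With $U=u_{j-1}(S_j)$, it follows that
$$\lambda_j\le\frac{U+w_j}{\mu(S_j)}=t_j\Big(1+\frac{w_j-1}{U+1}\Big).$$
For $i\in S_j$, let $v_{ij}$ be the sum of $w_k$ over the steps $k<j$ with $i\in S_k$. Then $v_{ij}\le U$, so
$$\int_{t_j}^\infty\Big(\frac{\lambda_j}L-1\Big)^+\frac{dL}L\le\varphi\Big(\frac{w_j-1}{v_{ij}+1}\Big).$$

After the steps with $t_j\le L$, the mean load is $\tau(L)$. The load of voter $i$ is then either $0$ or $\lambda_j$ for one such step with $i\in S_j$. By convexity of the positive part, it suffices to prove, for each voter $i$, that
$$\sum_{j:\,i\in S_j}\varphi\Big(\frac{w_j-1}{v_{ij}+1}\Big)\le\Lambda_K.\tag{6}$$

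The function $R(v)=\sum_{k\ge0}\varphi\big(\frac{K-1}{v+kK+1}\big)$ is nonnegative and convex. For $1\le x\le K$,
$$R(v)-R(v+x)\ge\frac xK\big(R(v)-R(v+K)\big)=\frac xK\,\varphi\Big(\frac{K-1}{v+1}\Big)\ge\varphi\Big(\frac{x-1}{v+1}\Big).$$
The last step uses $x-1\le\frac xK(K-1)$ and the fact that $\varphi$ is increasing and convex with $\varphi(0)=0$. Telescoping bounds the sum in (6) by $R(0)=\Lambda_K$.

For tightness, take one party approving $m$ projects of cost $K$. For $k<m$ and $L\in[kK+1,(k+1)K]$, any budget serving $L$ costs at least $(k+1)K$. These intervals contribute at least the first $m$ terms of $\Lambda_K$. Let $m\to\infty$. ∎

**Remark 2.** If $\ln L$ is drawn uniformly from an interval of length $b$, the expected relative overrun is at most $\Lambda_K/b$ on every instance. For $K=1$, we recover the existence of PJR committees.

### 3.6 Exhaustive BPJR-W

Finally, we consider the W-variant in which groups may claim only affordable bundles. For integer costs, *BPJR-W* [3] says that
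$$T\subseteq\bigcap_{i\in S}A_i\ \text{ and }\ w(T)\le\mu(S)\,w(W)\quad\Longrightarrow\quad u_W(S)\ge w(T).\tag{7}$$
Here a feasible exhaustive budget always exists [3]. The obstacle to spending the money is computational.

**Proposition 7.** *Computing a feasible exhaustive BPJR-W budget is NP-hard, even for three voters, when costs are integers written in binary.*

*Proof.* We reduce from Subset Sum, with positive integers $x_1,\dots,x_m$ and target $b\ge1$. Put $Q=2b+2$, $B=(2b+1)Q$ and $L=3B$.

Voter 1 approves a project of cost $2Qx_i$ for each $i$. She also approves a *ladder project* of cost $B-3^kQ-1$ for each $k\ge0$ with $3^k<2b+1$. There are $O(\log(b+1))$ ladder projects, and fewer than $Q$. Each costs $-1$ modulo $2Q$.

Voters 2 and 3 both approve a separate set of projects of total cost $2B$, whose subset sums are all the integers from $0$ to $2B$. Powers of two and one remainder achieve this.

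Let $W$ be feasible, exhaustive and BPJR-W. Suppose that it spends $a$ on the projects of voter 1 and $a'$ on the others. If $a>B$, then $a'\le2B-1$ and $a'+1\le\frac23(a+a')$. Voters 2 and 3 then violate (7) with a bundle of cost $a'+1$. So $a\le B$, and exhaustiveness forces $a'=2B$.

Define the *deficit* of a bundle of voter 1 as $B$ minus its cost, and let $d=B-a\ge0$. If $r$ ladder projects are funded, then $d\equiv Q+r\pmod{2Q}$. Hence $d\ge Q$. Equality forces $r=0$, and then the funded $x_i$ sum to $b$.

Conversely, suppose that the Subset Sum instance has a solution but $d>Q$. Voter 1 has bundles with deficits
$$Q,\quad Q+1,\quad3Q+1,\quad9Q+1,\quad\dots,\quad B.$$
They are the solution, the individual ladder projects, and the empty bundle. Each term is at most three times the previous one. So some bundle has a deficit $d'$ with $d/3\le d'<d$. Its cost satisfies
$$a<B-d'\le B-d/3=w(W)/3,$$
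contradicting (7). Thus $d=Q$ if and only if the Subset Sum instance has a solution. ∎

## 4 Conclusions

When costs are bounded, the failure of Strong-BPJR at a given limit cannot persist with a fixed margin across all scales. For integer costs up to $K\ge3$, we determined how far below the limit one may have to go, up to a factor depending on $K$. One efficiently computable ordering attains this bound for all limits and accuracies. Since the exponent is about $K$, the result also shows that strong claims can be very expensive to honor when costs vary widely.

Two gaps remain. For costs in $\{1,2\}$, we have shown only that the optimal exponent lies between $1/3$ and $1/2$. For real costs, it lies between $K-\ln K-O(1)$ and $K+1$. It would also be interesting to find the trade-off when a single member of the group must receive the whole claim, as in extended justified representation.
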